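# The Noisy Power Method under Smooth Noise: Convergence at the Average Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardt and Price showed that subspace iteration with $p$ vectors finds the top $k$ singular vectors of a $d\times d$ matrix even if every step is perturbed. They require the perturbation to be small compared with the gap $\sigma_k-\sigma_{k+1}$. They also require its projection onto the target subspace to be at most $\sqrt{p/d}$ times that gap. We remove the second requirement, without changing the algorithm, for every sequence of perturbations fixed in advance. We also remove it for errors that depend smoothly on the vector being multiplied. Convergence is then governed by the *average gap*
$$\bar\Delta=\frac1{p+1}\sum_{j=k+1}^{p+1}(\sigma_k-\sigma_j),$$
which can be large even when $\sigma_k=\sigma_{k+1}$.

**Upper bound.** Noise of norm $c\bar\Delta\min\{\varepsilon,1/\log d\}$, pointing in any direction, permits accuracy $\varepsilon$ after $O((\sigma_k/\bar\Delta)\log(d/\varepsilon))$ steps. The proof tracks volumes rather than principal angles.

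**Lower bound.** For smooth noise this number of steps is optimal at constant accuracy. Once the noise level $\nu$ exceeds $\bar\Delta$, the number of steps needed can be exponential in $\nu/\bar\Delta$.

## 1 Introduction

Subspace iteration is often run with inexact matrix-vector products. The *noisy power method* of Hardt and Price [HP14], shown in Figure 1, models this by adding a matrix $G_\ell$ to the $\ell$-th product.

> **Input:** symmetric $A\in\mathbb R^{d\times d}$, number of steps $L$, block size $p$.
>
> 1. Draw $\Omega\in\mathbb R^{d\times p}$ with independent $N(0,1)$ entries and factor $\Omega=X_0R_0$.
> 2. For $\ell=1,\dots,L$, factor $AX_{\ell-1}+G_\ell=X_\ell R_\ell$.
>
> **Output:** $X_L$.

*Figure 1: The noisy power method (NPM). The QR-factorizations use Gram–Schmidt, so $R_\ell$ has a nonnegative diagonal. If a residual vanishes, the new column is chosen from the preceding columns by a fixed rule.*

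Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$, with corresponding orthonormal eigenvectors $u_1,\dots,u_d$. Write $U_m=(u_1,\dots,u_m)$. Fix $1\le k\le p<d$, and put $U=U_k$ and $\Delta=\sigma_k-\sigma_{k+1}$. Matrix norms are spectral, logarithms are natural, and $c,C$ denote positive absolute constants.

The main result of [HP14] (Corollary 1.1 there) assumes
$$5\|G_\ell\|\le\varepsilon\Delta\qquad\text{and}\qquad 5\|U^\top G_\ell\|\le\Delta\,\frac{\sqrt p-\sqrt{k-1}}{\tau\sqrt d}.\tag{1}$$
It concludes that $\|(I-X_LX_L^\top)U\|\le\varepsilon$ after $O((\sigma_k/\Delta)\log(d\tau/\varepsilon))$ steps, except with probability $\tau^{-\Omega(p+1-k)}+e^{-\Omega(d)}$.

Unless the noise tends to avoid $U$, the second condition in (1) forces it to vanish like $d^{-1/2}$. Against unrestricted adaptive noise this condition cannot be dropped. The single perturbation $G_1=-u_ku_k^\top AX_0$ has norm about $\sigma_k\sqrt{p/d}$, and it erases $u_k$ from the iterate. That attack, however, must read the iterate and cancel part of it precisely. We show that the condition is unnecessary for noise that cannot do this.

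Define
$$\bar\Delta=\frac1{p+1}\sum_{j=k+1}^{p+1}(\sigma_k-\sigma_j),\qquad \bar\gamma=\frac{\bar\Delta}{\sigma_k},\qquad \Lambda=\min\{p,\log d\}.$$
We assume throughout that $\bar\Delta>0$, which is the same as $\sigma_k>\sigma_{p+1}$. Our general result is Theorem 2.5. Its simplest consequence is the following.

**Corollary 1.1.** *Let $0<\varepsilon<1/2$. Let $G_1,G_2,\dots$ be any matrices independent of $\Omega$ with*
$$\|G_\ell\|\le c\,\bar\Delta\,\min\{\varepsilon,1/\Lambda\}.$$
*Then after $L=\lceil 6\bar\gamma^{-1}\log(88d/\varepsilon)\rceil$ steps we have $\|(I-X_LX_L^\top)U\|\le\varepsilon$ with probability at least $1-d^{-p/2}$.*

The perturbations may be chosen with full knowledge of $A$. They need not be centered or independent of each other, and they may lie entirely in the range of $U$.

If $k\le q\le p/2$, then $\bar\Delta\ge(\sigma_k-\sigma_{q+1})/2$. So for $p\ge 2k$ and $\varepsilon\le1/\Lambda$, the corollary is the Hardt–Price guarantee for non-adaptive noise, up to constants, with the second condition deleted and the gap widened. For every $p\ge k$ we also have
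$$\bar\Delta\ \ge\ \Delta\,\frac{\sqrt p-\sqrt{k-1}}{2\sqrt p}.$$
Thus the $\sqrt d$ in (1) is replaced by $\Lambda\sqrt p$, which is bounded independently of the dimension. Corollary 2.6 combines this with the original accuracy requirement $5\|G_\ell\|\le\varepsilon\Delta$.

Theorem 2.5 allows much more than fixed perturbations. The error in a product $Ax$ may consist of an offset, a linear term in $x$ and a small nonlinear term. All three may vary with the step and the column, and may depend arbitrarily on earlier columns. We call such noise *smooth*.

The theorem has two limitations. It does not cover arbitrary adaptive noise, as the example above shows it cannot. Also, when $p$ is close to $k$, it may use $p/(p-k+1)$ times as many steps as [HP14]. Theorem 3.1 shows that this factor is unavoidable for smooth noise, and that the noise threshold $\bar\Delta$ is correct up to the factor $\Lambda$.

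The proof compares two estimates of a volume. Append one imaginary column to the iterate. One step multiplies the volume spanned by the $p+1$ columns by at most about $\sigma_1\cdots\sigma_{p+1}$. On the other hand, if the first $j-1$ columns end up missing part of $U$, we show that column $j$ almost always grows at a rate near $\max\{\sigma_j,\sigma_k\}$. Failure would therefore require a volume that is too large by a factor $e^{\Omega(p\bar\gamma)}$ per step.

The growth estimate is the main work, because a column depends nonlinearly on its starting value even when the $G_\ell$ are fixed. We show that this dependence is described by an expanding map whose Jacobian determinant varies little.

### 1.1 Application to Hessian eigenvectors

Let $F:\mathbb R^d\to\mathbb R$ have a Hessian that is $M$-Lipschitz in spectral norm, and let $A=\nabla^2F(0)$. When only gradients are available, one replaces $Ax$ by the difference quotient $(\nabla F(hx)-\nabla F(0))/h$. In the worst case, (1) requires $h=O(\Delta/(M\sqrt d))$. We show that a step independent of the dimension suffices.

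**Corollary 1.2.** *Suppose NPM uses these difference quotients with*
$$0<h\le\frac{\bar\Delta}{500M\sqrt p}\min\{\varepsilon,1/p\}.$$
*Then the conclusion of Corollary 1.1 holds.*

### 1.2 Application to adversaries with limited choices

Our failure probability decays exponentially in $L$. This lets us handle an adversary who sees everything but has a bounded number of moves.

**Corollary 1.3.** *For each step, fix a list of $N$ matrices obeying the norm bound of Corollary 1.1. Let an adversary who knows $A$ and $\Omega$ choose each $G_\ell$ from the corresponding list. If*
$$\log N\le\frac1{20}\sum_{j=k+1}^{p+1}\Big(1-\frac{\sigma_j}{\sigma_k}\Big),$$
*then the conclusion of Corollary 1.1 holds with probability at least $1-d^{-p/4}$.*

With $p=2k$ and a constant relative gap, the adversary may have $e^{\Omega(k)}$ options at every step.

### 1.3 Related Work

**Adaptive noise.** Hardt and Price conjectured that oversampling allows a wider gap. Balcan, Du, Wang and Yu [BDWY16] obtained the gap $\sigma_k-\sigma_{q+1}$ for $k\le q\le p$. Their theorem needs $\varepsilon=O(\sigma_q/(\sigma_k\log d))$ and
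$$\|U_q^\top G_\ell\|=O\Big(\varepsilon(\sigma_k-\sigma_{q+1})\frac{\sqrt p-\sqrt{q-1}}{\sqrt d}\Big).$$
For non-adaptive noise and $p\ge2q$, Corollary 1.1 gives their subspace guarantee without this projected condition. Aguié, Even and Massoulié [AEM26] accelerate the method under conditions like those of [HP14], and show that neither condition can be relaxed for general perturbations.

**Linear noise.** Suppose $G_\ell=E_\ell X_{\ell-1}$, where the matrix $E_\ell$ is common to all columns and independent of the start. Then the output comes from applying a fixed matrix product to $\Omega$. Bienstock, Jeong, Shukla and Yun [BJSY22] use this fact to avoid the projected condition when $\sigma_k>\sigma_{k+1}$. Theirs is the closest earlier result. In this linear case it needs no oversampling and avoids our factor $p/(p-k+1)$. Analyses of Oja's algorithm [AL17, HNW21, GKTY26] rely on the same product structure. That structure is lost with a constant offset, a nonlinearity or column-dependent errors.

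**Finite differences.** For a single vector, Jin et al. [JGNKJ17] compare two trajectories to show that the set of starting points stuck near a saddle is thin. Gradient differences are used to find a direction of negative curvature in [AL18]. Our treatment of one column builds on the two-trajectory idea.

**Techniques.** Reading growth rates from the diagonal of $R_\ell$ is the classical way to compute Lyapunov exponents [BGGS80]. Invariant cones and bounded distortion are standard in hyperbolic dynamics [BR75]. Forward and backward frames like those in Lemma 2.3 appear in [BJSY22], and the restricted tangent in Lemma 2.2 is the potential of [BDWY16]. Corollary 1.3 is in the spirit of data-rate theorems in control theory [NE04].

### 1.4 Open Questions

Our upper and lower bounds on the noise threshold differ by the factor $\Lambda$. We do not know whether it is needed.

Our lower bound also uses the freedom to adapt a column's noise to earlier columns. It leaves the following question open.

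**Question 1.4.** Let $p=k$, and let the $G_\ell$ be fixed in advance with $\|G_\ell\|\le c\varepsilon\Delta$. Do $O((\sigma_k/\Delta)\log(d/\varepsilon))$ steps suffice?

## 2 Convergence under smooth noise

Let $\omega_j$ and $x_{\ell,j}$ be the $j$-th columns of $\Omega$ and $X_\ell$. Let $\mathcal F_0$ be the $\sigma$-field generated by $(I-U_pU_p^\top)\Omega$ and by any randomness independent of $\Omega$. Let $\mathcal F_j$ be generated by $\mathcal F_0$ and $\omega_1,\dots,\omega_j$.

**Definition 2.1 (Smooth noise).** Let $0\le\lambda\le\nu$. The noise is *$(\nu,\lambda)$-smooth* if $\|G_\ell\|\le\nu$ almost surely and the $j$-th column of $G_\ell$ equals $g_{\ell,j}(x_{\ell-1,j})$, where
$$g_{\ell,j}(x)=b_{\ell,j}+E_{\ell,j}\,x+\varphi_{\ell,j}(x)$$
and the following hold:

1. The vector $b_{\ell,j}$, the matrix $E_{\ell,j}$ and the function $\varphi_{\ell,j}$ are $\mathcal F_{j-1}$-measurable.
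2. $\|b_{\ell,j}\|\le\nu$ and $\|E_{\ell,j}\|\le\nu$.
3. On the unit sphere, $\varphi_{\ell,j}$ is $\lambda$-Lipschitz and has norm at most $\lambda$.

Any sequence independent of $\Omega$ with $\|G_\ell\|\le\nu$ is $(\nu,0)$-smooth. Gram–Schmidt works from left to right. Hence, under smooth noise, the first $j$ columns of every $X_\ell$, $G_\ell$ and $R_\ell$ are $\mathcal F_j$-measurable.

### 2.1 Products of perturbed matrices

We start with two deterministic lemmas. Fix $\eta\ge0$ and $L\ge1$. Call an index $m<d$ *admissible* if $\sigma_m>0$ and
$$8\eta L\le\sigma_m\qquad\text{or}\qquad\sigma_m-\sigma_{m+1}\ge6\eta.$$
In both cases $\eta\le\sigma_m/6$.

We work in the eigenbasis of $A$ and write $A=\operatorname{diag}(A_+,A_-)$, where $A_+$ is $m\times m$. For $K\in\mathbb R^{(d-m)\times m}$ put $\langle K\rangle=\begin{pmatrix}I\\K\end{pmatrix}$. Let $P_i$ be the projection of $\mathbb R^m$ onto its first $i$ coordinates.

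**Lemma 2.2.** *Let $m$ be admissible and let $\|D_1\|,\dots,\|D_L\|\le\eta$. For $0\le\ell\le L$ we can write*
$$(A+D_\ell)\cdots(A+D_1)U_m=\langle K_\ell\rangle B_\ell,\qquad\|K_\ell\|\le\tfrac12,\qquad\sigma_{\min}(B_\ell)\ge(\sigma_m-2\eta)^\ell.$$
*Moreover, $\|K_\ell P_i\|\le2\eta/(\sigma_i-\sigma_{m+1})$ for every $i\le m$ with $\sigma_i>\sigma_{m+1}$.*

*Proof.* We use induction, starting from $K_0=0$ and $B_0=I$. Since $\|D_\ell\langle K_{\ell-1}\rangle\|\le2\eta$, the upper block of $(A+D_\ell)\langle K_{\ell-1}\rangle$ has smallest singular value at least $\sigma_m-2\eta$. The lower block has norm at most $\sigma_{m+1}\|K_{\ell-1}\|+2\eta$. This gives the factorization, the bound on $B_\ell$, and
$$\|K_\ell\|\le\frac{\sigma_{m+1}\|K_{\ell-1}\|+2\eta}{\sigma_m-2\eta}.$$
If $\sigma_{m+1}\le\sigma_m-6\eta$, the right side is at most $1/2$. If instead $8\eta L\le\sigma_m$, it is at most
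$$\|K_{\ell-1}\|+\frac{3\eta}{\sigma_m-2\eta}\le\|K_{\ell-1}\|+\frac{4\eta}{\sigma_m},$$
so $\|K_\ell\|\le4\eta\ell/\sigma_m\le1/2$.

For the last claim, note that the matrix $(-K_\ell\ \ I)$ annihilates $(A+D_\ell)\langle K_{\ell-1}\rangle$. Therefore
$$K_\ell A_+=A_-K_{\ell-1}+(-K_\ell\ \ I)\,D_\ell\langle K_{\ell-1}\rangle,$$
and the last term has norm at most $5\eta/4$. Multiplying on the right by $A_+^{-1}P_i=P_iA_+^{-1}P_i$ gives
$$\|K_\ell P_i\|\le\frac{\sigma_{m+1}\|K_{\ell-1}P_i\|+2\eta}{\sigma_i}.$$
The claim follows by induction. ∎

The next lemma shows that low-rank changes to the factors have little effect on $\det B_L$. Let $\|H\|_{(m)}$ be the sum of the $m$ largest singular values of $H$. For $D=(D_1,\dots,D_L)$ define
$$J(D)=\big|\det\big(U_m^\top(A+D_L)\cdots(A+D_1)U_m\big)\big|.$$

**Lemma 2.3.** *Let $m$ be admissible and let $\|D_\ell\|,\|D'_\ell\|\le\eta$ for all $\ell$. Then*
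$$|\log J(D)-\log J(D')|\le\frac3{\sigma_m}\sum_{\ell=1}^L\|D_\ell-D'_\ell\|_{(m)}.$$

*Proof.* It suffices to treat sequences that differ only at one position $\ell$. Apply Lemma 2.2 to the factors before that position. Apply it also to the transposes of the factors after it, in reverse order. We obtain
$$J(D)=|\det B'|\cdot|\det Z(D_\ell)|\cdot|\det B|,\qquad Z(D_\ell)=\langle K'\rangle^\top(A+D_\ell)\langle K\rangle.$$
Here $B,B'$ are invertible, $\|K\|,\|K'\|\le1/2$, and none of these four matrices depends on $D_\ell$.

Since $\langle K'\rangle^\top A\langle K\rangle=A_++K'^\top A_-K$, we have
$$\sigma_{\min}(Z)\ge\sigma_m-\frac{\sigma_m}4-\frac{5\eta}4\ge\frac{\sigma_m}2$$
on the whole segment from $D_\ell$ to $D_\ell'$. Put $H=D'_\ell-D_\ell$. The derivative of $\log|\det Z|$ along the segment is $\operatorname{tr}(Z^{-1}\langle K'\rangle^\top H\langle K\rangle)$. The $m\times m$ matrix $\langle K'\rangle^\top H\langle K\rangle$ has trace norm at most $\frac54\|H\|_{(m)}$. So the derivative is at most $3\|H\|_{(m)}/\sigma_m$ in absolute value. ∎

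### 2.2 Random initialization

In this subsection the noise is $(\nu,\lambda)$-smooth, $0<\varepsilon<1$, and
$$500\,\nu\le\varepsilon\bar\Delta,\qquad500\,p\lambda\le\bar\Delta,\qquad500\,\nu\min\{L,p/\bar\gamma\}\le\sigma_k.\tag{2}$$

For the analysis only, append to $\Omega$ a Gaussian column $\omega_{p+1}$ independent of everything else, and give it no noise. This does not affect the first $p$ columns or the norm of $G_\ell$. The matrices $R_\ell$ now have size $p+1$, and $\mathcal F_{p+1}$ is defined as before. The total growth of column $j$ is
$$\rho_j=\prod_{\ell=0}^L(R_\ell)_{jj}.$$
Let $\Pi_{\ell,j}$ be the projection onto the orthogonal complement of the first $j-1$ columns of $X_\ell$. Let $\mathcal B_j\in\mathcal F_{j-1}$ be the event $\|\Pi_{L,j}U\|>\varepsilon$. These events decrease with $j$, and $\mathcal B_{p+1}$ is the event that NPM fails.

**Lemma 2.4.** *For $1\le j\le p+1$ put*
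$$\mu_j=\frac{\varepsilon}{22\sqrt p}\,\max\{\sigma_j,\sigma_k\}^L\,e^{-0.4\bar\gamma L}.$$
*On the event $\mathcal B_j$ we have $\Pr\{\rho_j\le t\mid\mathcal F_{j-1}\}\le t/\mu_j$ for every $t>0$.*

*Proof.* Put $i=\min\{j,k\}$ and $\eta=5\nu$. We drop the subscript $j$ from $\Pi$, $g$, $b$, $E$ and $\varphi$.

*Step 1: choosing $m$.* We claim that there is an admissible $m$ with
$$i\le m\le p,\qquad\sigma_m\ge\sigma_i-\bar\Delta/4,\qquad\sigma_{m+1}<\sigma_i-\bar\Delta/8.\tag{3}$$
Note that the middle inequality implies $\sigma_m\ge3\sigma_k/4$.

Let $m_0$ be the last index with $\sigma_{m_0}\ge\sigma_i-\bar\Delta/8$. Since $\sigma_{p+1}\le\sigma_k-\bar\Delta$, we have $i\le m_0\le p$. If $500\nu L\le\sigma_k$, then $8\eta L\le\sigma_{m_0}$, and we take $m=m_0$.

Otherwise (2) gives $500\nu p\le\bar\Delta$, so $6\eta p\le\bar\Delta/8$. Take the first $m\in[m_0,p]$ with $\sigma_m-\sigma_{m+1}\ge6\eta$. Such an index exists, since otherwise $\sigma_{p+1}\ge\sigma_{m_0}-6\eta p\ge\sigma_k-\bar\Delta/4$. It satisfies $\sigma_m\ge\sigma_{m_0}-6\eta p$, which gives (3).

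Now condition on $\mathcal F_{j-1}$ and on the last $d-m$ coordinates of $\omega_j$. The vector $a=U_m^\top\omega_j$ is still standard Gaussian. The maps $g_\ell$ and the whole history of the first $j-1$ columns are fixed.

*Step 2: removing the normalization.* Extend $\varphi_\ell$ to $\mathbb R^d$ by $\varphi_\ell(z)=\|z\|\varphi_\ell(z/\|z\|)$ and $\varphi_\ell(0)=0$. The extension is $2\lambda$-Lipschitz, because
$$\|z'\|\cdot\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\|z-z'\|\qquad\text{when }\|z\|\ge\|z'\|>0.$$
Let $X^<_\ell$ and $G^<_\ell$ consist of the first $j-1$ columns of $X_\ell$ and $G_\ell$. Put
$$F_\ell=G^<_\ell(X^<_{\ell-1})^\top+E_\ell\Pi_{\ell-1}.$$
This matrix does not depend on $a$, and $\|F_\ell\|\le2\nu$. Define $y_\ell=y_\ell(a)$ by $y_0=\omega_j$ and
$$y_\ell=(A+F_\ell)y_{\ell-1}+b_\ell\|\Pi_{\ell-1}y_{\ell-1}\|+\varphi_\ell(\Pi_{\ell-1}y_{\ell-1}).\tag{4}$$
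The right side is $Ay_{\ell-1}$ plus a function of $y_{\ell-1}$ with Lipschitz constant at most $3\nu+2\lambda\le\eta$.

The projection $\Pi_\ell$ annihilates $AX^<_{\ell-1}+G^<_\ell$. So the vectors $z_\ell=\Pi_\ell y_\ell$ satisfy
$$z_\ell=\Pi_\ell\big(Az_{\ell-1}+b_\ell\|z_{\ell-1}\|+E_\ell z_{\ell-1}+\varphi_\ell(z_{\ell-1})\big).$$
Gram–Schmidt gives $z_0=(R_0)_{jj}\,x_{0,j}$ and
$$\Pi_\ell\big(Ax_{\ell-1,j}+g_\ell(x_{\ell-1,j})\big)=(R_\ell)_{jj}\,x_{\ell,j}.$$
By positive homogeneity and induction, $z_L=\rho_jx_{L,j}$. In particular,
$$\rho_j=\|\Pi_Ly_L(a)\|.\tag{5}$$

*Step 3: expansion.* Let $\Phi(a)=U_m^\top y_L(a)$. This is a Lipschitz map from $\mathbb R^m$ to itself. For two points $a,a'$, the differences $\delta_\ell=y_\ell(a)-y_\ell(a')$ satisfy $\|\delta_\ell-A\delta_{\ell-1}\|\le\eta\|\delta_{\ell-1}\|$. Thus $\delta_\ell=(A+D_\ell)\delta_{\ell-1}$ for some matrices with $\|D_\ell\|\le\eta$. Also $\delta_0=U_m(a-a')$. Lemma 2.2 gives
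$$\|\Phi(a)-\Phi(a')\|\ge(\sigma_m-2\eta)^L\|a-a'\|.\tag{6}$$
Together with (2) and (3), it also gives a matrix $K$, depending on $a$ and $a'$, with
$$\delta_L=\langle K\rangle\big(\Phi(a)-\Phi(a')\big),\qquad\|KP_i\|\le16\eta/\bar\Delta\le\varepsilon/2.\tag{7}$$

*Step 4: distortion.* The quantities $y_\ell$, $\|\Pi_{\ell-1}y_{\ell-1}\|$ and $\varphi_\ell(\Pi_{\ell-1}y_{\ell-1})$ are Lipschitz functions of $a$. By Rademacher's theorem they are all differentiable at almost every $a$. Fix such a point, and let $\Gamma_\ell$ be the derivative of $y_\ell$ there.

The derivative of $\|\Pi_{\ell-1}y_{\ell-1}\|$ in a direction $\xi$ is at most $\|\Gamma_{\ell-1}\xi\|$ in absolute value. It therefore equals $v_\ell^\top\Gamma_{\ell-1}\xi$ for some vector $v_\ell$ with $\|v_\ell\|\le1$. In the same way, the derivative of $\varphi_\ell(\Pi_{\ell-1}y_{\ell-1})$ is $H_\ell\Gamma_{\ell-1}$ for some matrix with $\|H_\ell\|\le2\lambda$. By (4),
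$$\Gamma_\ell=(A+F_\ell+b_\ell v_\ell^\top+H_\ell)\Gamma_{\ell-1},\qquad\Gamma_0=U_m.$$
The offset contributes only a rank-one term, so $\|b_\ell v_\ell^\top+H_\ell\|_{(m)}\le\nu+2p\lambda$. Lemma 2.3 now shows that, for almost every $a$,
$$\big|\log|\det D\Phi(a)|-\log J(F_1,\dots,F_L)\big|\le\theta,\qquad\theta=\frac{3L(\nu+2p\lambda)}{\sigma_m}.\tag{8}$$

*Step 5: slow growth is rare.* There is a unit vector $w$ in the range of $\Pi_L$, independent of $a$, with $\|U_i^\top w\|>\varepsilon$. For $j>k$ this is the definition of $\mathcal B_j$. For $j\le k$, the $j$-dimensional range of $U_j$ contains a unit vector orthogonal to $X^<_L$.

Let $u\in\mathbb R^m$ be the unit vector in the direction of $P_iU_m^\top w$, and let
$$S=\{a:|w^\top y_L(a)|\le t\}.$$
By (5), $\rho_j\le t$ implies $a\in S$. Suppose $a,a'\in S$ and $\Phi(a)-\Phi(a')=su$. Then (7) gives
$$2t\ge|w^\top\delta_L|\ge|s|\big(\|U_i^\top w\|-\|KP_i\|\big)\ge|s|\varepsilon/2,$$
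so $|s|<8t/\varepsilon$. Lemma A.1, together with (6) and (8), yields
$$\Pr\{a\in S\}\le\frac{8e\sqrt m\;e^{2\theta}\,t}{\varepsilon(\sigma_m-2\eta)^L}.$$
It remains to insert the constants. By (2), (3) and $\bar\gamma\le1$,
$$\sigma_m-2\eta\ge\sigma_i(1-0.27\bar\gamma)\ge\sigma_ie^{-0.32\bar\gamma},\qquad2\theta\le\frac{8L(\nu+2p\lambda)}{\sigma_k}\le0.05\,\bar\gamma L.$$
Since $8e<22$, $m\le p$ and $\sigma_i=\max\{\sigma_j,\sigma_k\}$, the lemma follows. ∎

### 2.3 Convergence argument

We now compare the growth of the individual columns with the growth of their volume.

**Theorem 2.5.** *Let $A$ be symmetric, let $1\le k\le p<d$ with $\sigma_k>\sigma_{p+1}$, and let $0<\varepsilon<1$. Let $L\ge6\bar\gamma^{-1}\log(88d/\varepsilon)$. Suppose the noise is $(\nu,\lambda)$-smooth with*
$$500\,\nu\le\varepsilon\bar\Delta,\qquad500\,p\lambda\le\bar\Delta,\qquad500\,\nu\min\{L,p/\bar\gamma\}\le\sigma_k.$$
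*Then the output of NPM satisfies*
$$\Pr\big\{\|(I-X_LX_L^\top)U\|>\varepsilon\big\}\le\exp\big(-(p+1)\bar\gamma L/10\big).$$

*Proof.* We keep the extra column from Section 2.2. For $\ell\ge1$, the $j$-th singular value of $R_\ell$ equals that of $AX_{\ell-1}+G_\ell$, which is at most $\sigma_j+\nu$. Using $x\le e^{x-1}$,
$$\frac{\det R_\ell}{\prod_{j=1}^{p+1}\max\{\sigma_j,\sigma_k\}}\le\exp\Big(\frac{(p+1)\nu}{\sigma_k}-\sum_{j=k+1}^{p+1}\frac{\sigma_k-\sigma_j}{\sigma_k}\Big)\le e^{-0.99(p+1)\bar\gamma}.$$
Also $\det R_0\le\prod_j\|\omega_j\|$. Put $\xi_j=\rho_j/\mu_j$. Since $\prod_j\rho_j=\prod_\ell\det R_\ell$, we obtain
$$\prod_{j=1}^{p+1}\xi_j\le\prod_{j=1}^{p+1}\big(\zeta\|\omega_j\|\big),\qquad\zeta=\frac{22\sqrt p}{\varepsilon}\,e^{-0.59\bar\gamma L}.\tag{9}$$

By Lemma 2.4, on $\mathcal B_j$ the conditional law of $\xi_j$ stochastically dominates the uniform law on $[0,1]$. Let $W_j$ equal $\xi_j^{-1/2}$ on $\mathcal B_j$ and $0$ elsewhere. Then $W_j$ is $\mathcal F_j$-measurable and $\mathbb E[W_j\mid\mathcal F_{j-1}]\le2$. Hence $\mathbb E\prod_jW_j\le2^{p+1}$.

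On $\mathcal B_{p+1}$ all the events $\mathcal B_j$ occur, so (9) gives $1\le\prod_jW_j^{1/2}(\zeta\|\omega_j\|)^{1/4}$. The $\omega_j$ are independent and $\mathbb E\|\omega_j\|^{1/2}\le d^{1/4}$. By Cauchy–Schwarz,
$$\Pr(\mathcal B_{p+1})\le\Big(2^{p+1}\big(\zeta^{1/2}d^{1/4}\big)^{p+1}\Big)^{1/2}=\big(4\zeta\sqrt d\big)^{(p+1)/4}.$$
The lower bound on $L$ gives $4\zeta\sqrt d\le(88d/\varepsilon)e^{-0.59\bar\gamma L}\le e^{-0.4\bar\gamma L}$, which proves the theorem. ∎

*Proof of Corollary 1.1.* The noise is $(\nu,0)$-smooth with $\nu=c\bar\Delta\min\{\varepsilon,1/\Lambda\}$. For the stated $L$ we have $\min\{\bar\gamma L,p\}\le C(\Lambda+\log(1/\varepsilon))$. Therefore
$$\nu\min\{L,p/\bar\gamma\}\le Cc\,\sigma_k\big(1+\varepsilon\log(1/\varepsilon)\big),$$
and (2) holds when $c$ is small enough. The failure probability is at most $(88d/\varepsilon)^{-0.6(p+1)}\le d^{-p/2}$. ∎

When $p$ is close to $k$, the consecutive gap $\Delta$ may exceed $\bar\Delta$. The final accuracy can then be measured against $\Delta$.

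**Corollary 2.6.** *Let $\Delta>0$ and $0<\varepsilon<1/2$. Suppose the noise is $(\nu,\lambda)$-smooth with*
$$5\nu\le\varepsilon\Delta,\qquad\nu\le c\bar\Delta/\Lambda,\qquad500p\lambda\le\bar\Delta.$$
*With probability at least $1-d^{-p/2}$, we have $\|(I-X_\ell X_\ell^\top)U\|\le\varepsilon$ for all*
$$\ell\ge C\Big(\frac{\sigma_k}{\bar\Delta}\log d+\frac{\sigma_k}{\Delta}\log\frac1\varepsilon\Big).$$

*Proof.* We use the local convergence theorem of [HP14, Theorem 2.4]. Let $\vartheta$ be the $k$-th principal angle between $U$ and a starting subspace. That theorem says that if $5\|G_\ell\|\le\varepsilon\Delta$ and $5\|U^\top G_\ell\|\le\Delta\cos\vartheta$ at all steps, then the tangent of the $k$-th principal angle is at most $\varepsilon$ from step $O((\sigma_k/\Delta)\log(\tan\vartheta/\varepsilon))$ onward.

Apply Theorem 2.5 with accuracy $1/2$, checking (2) as in the previous proof. After $O(\bar\gamma^{-1}\log d)$ steps we have $\cos\vartheta\ge\sqrt3/2>\varepsilon$. From that iterate on, both hypotheses of the local theorem follow from $5\nu\le\varepsilon\Delta$. ∎

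## 3 Necessity of the average gap

Consider a matrix with $\sigma_{k+1}=\dots=\sigma_{p+1}$. If $p\ge2k$, then $\bar\Delta$ and $\Delta$ agree within a factor of two. If $p<2k$, then $\bar\Delta$ can be smaller than $\Delta$ by a factor as large as $k+1$. We show that in this range the smaller quantity controls both the number of steps and the noise threshold.

**Theorem 3.1.** *Let $k\le p<2k$, $r=p-k+1$ and $0<\nu\le\Delta\le1/4$. Let $A$ have eigenvalue $1$ with multiplicity $k$, eigenvalue $1-\Delta$ with multiplicity $r$, and all other eigenvalues $0$. Thus $\bar\Delta=r\Delta/(p+1)$. If $d$ is large enough in terms of $p,\nu,\Delta$, there is $(\nu,0)$-smooth noise such that, with probability at least $9/10$,*
$$\|(I-X_\ell X_\ell^\top)U\|\ge\frac{\sqrt3}2\qquad\text{for all}\quad1\le\ell\le\frac{\log d}{64\bar\Delta}\exp\Big(\frac{\nu}{64\bar\Delta}\Big).$$

The noise keeps the eigenspace of $1-\Delta$ close to the span of the iterate, which leaves too little room for $U$. Each block of $r$ columns is steered into position while the earlier blocks hold that eigenspace, and takes over when they lose it.

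*Proof.* Let $n=\lfloor k/r\rfloor\ge1$, and split the first $nr$ columns into $n$ blocks of size $r$. Let $\mathcal W_0$ be the eigenspace of $1-\Delta$, with orthonormal basis $Q_0$. Let $\mathcal W_i$ be spanned by $\mathcal W_0$ and the vectors $UU^\top\omega_j$ from the first $i$ blocks. Each $\mathcal W_i$ is invariant under $A$ and almost surely has dimension $(i+1)r$. Let $Q_i$ be the Gram–Schmidt basis of the orthogonal complement of $\mathcal W_{i-1}$ in $\mathcal W_i$. Then $AQ_i=Q_i$ for $i\ge1$.

*The noise.* In step 1, block $i$ receives the offset $\nu Q_{i-1}$. In all later steps, its columns receive the linear noise $x\mapsto-\nu(I-P_{\mathcal W_{i-1}})x$, where $P_{\mathcal W}$ is the projection onto $\mathcal W$. The remaining columns receive no noise. These choices depend only on earlier blocks, and $\|G_1\|=\nu$.

We check that for every $\ell\ge1$ the first $i$ blocks of $X_\ell$ lie in $\mathcal W_i$. In step 1, the first $i$ blocks of $AX_0+G_1$ lie in $\mathcal W_i$. They have full rank almost surely, because their coordinates along $Q_1,\dots,Q_i$ form a block triangular matrix with invertible diagonal blocks. So the statement holds for $X_1$.

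If it holds for $X_{\ell-1}$, then block $i$ of $G_\ell$ has norm at most $\nu$ and lies in the range of $Q_i$. These ranges are orthogonal, so $\|G_\ell\|\le\nu$. The first $i$ blocks of $AX_{\ell-1}+G_\ell$ then lie in $\mathcal W_i$ and have smallest singular value at least $1-\Delta-\nu>0$. This completes the induction, and shows that the noise is $(\nu,0)$-smooth.

*One step.* At a given time $\ell\ge1$, let $N_i\in\mathbb R^{d\times r}$ be an orthonormal basis of the orthogonal complement in $\mathcal W_i$ of the first $i$ blocks, with $N_0=Q_0$. Block $i$ has the form $N_{i-1}C_i+Q_iS_i$ for some $r\times r$ matrices $C_i,S_i$. Put
$$T_i=S_iC_i^{-1},\qquad e_i=\|N_i^\top Q_0\|.$$
The estimates below show that $C_i$ is invertible on the event we consider.

The number $e_i$ is the largest distance from a unit vector of $\mathcal W_0$ to the span of the first $i$ blocks. Modulo the first $i-1$ blocks, such a vector equals $N_{i-1}v$ with $\|v\|\le1$. Moreover, $N_{i-1}v+Q_iT_iv$ lies in the span of block $i$. Hence
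$$e_i\le\min\{e_{i-1},\|T_i\|\}.\tag{10}$$

Use primes for the next time step. Multiplication and noise turn block $i$ into $AN_{i-1}C_i+(1-\nu)Q_iS_i$. After projecting away the earlier blocks, we get
$$T_i'=(1-\nu)\,T_iB^{-1},\qquad B=N_{i-1}'^\top AN_{i-1}.$$
To bound $B^{-1}$, let $X^<$ and $G^<$ be the first $i-1$ blocks of the current iterate and of the noise added to it. A unit vector $y$ in the range of $N_{i-1}'$ is orthogonal to $AX^<+G^<$, so $\|(X^<)^\top Ay\|\le\nu$. Since $Ay\in\mathcal W_{i-1}$,
$$\|N_{i-1}^\top Ay\|^2\ge\|Ay\|^2-\nu^2\ge1-2\Delta(e_{i-1}')^2-\nu^2.$$
The right side is thus a lower bound on $\sigma_{\min}(B)^2$. It is always at least $1-9\Delta/4\ge e^{-4\Delta}$. Put $s=\sqrt{\nu/(4\Delta)}\le1/2$. When $e'_{i-1}\le s$, it is at least $1-\nu$. Therefore
$$\|T_i'\|\le e^{2\Delta}\|T_i\|\ \text{ always},\qquad\|T_i'\|\le e^{-\nu/2}\|T_i\|\ \text{ if }e'_{i-1}\le s.\tag{11}$$

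*The start.* We have $\mathbb E\|AX_0\|_F^2\le p(p+1)/d$. So with probability at least $9/10$,
$$\|AX_0\|\le\alpha:=\sqrt{10p(p+1)/d}.$$
On this event, the first $i$ blocks of $AX_0+G_1$ have smallest singular value at least $\nu-\alpha$. Their component along $Q_i$ has norm at most $\alpha$. Thus at time 1 we have $\|S_i\|\le\alpha/(\nu-\alpha)$. Since $C_i^\top C_i=I-S_i^\top S_i$, for large $d$ this gives
$$\log\|T_i\|\le\log s-\tfrac14\log d-1\qquad\text{at time 1, for all }i.$$

*The delay.* Define $\tau_0=0$ and
$$\tau_i=\Big(1+\frac\nu{4\Delta}\Big)\tau_{i-1}+\frac{\log d}{8\Delta}.$$
We claim, by induction on $i\ge1$, that $e_i\le s$ at every time $1+t$ with $0\le t\le\tau_i$.

Let $t_0=\lfloor\tau_{i-1}\rfloor$. By the induction hypothesis, the first $t_0$ updates of $T_i$ obey the second bound in (11). For $i=1$ there are no such updates. So $\|T_i\|\le s$ for $t\le t_0$. For $t_0\le t\le\tau_i$,
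$$\log\|T_i\|\le\log s-\tfrac14\log d-1-\tfrac\nu2t_0+2\Delta(t-t_0)\le\log s.$$
The last step uses $t_0\ge\tau_{i-1}-1$, the bound $\nu/2+2\Delta<1$, and the definition of $\tau_i$. The claim now follows from (10).

We have $n\ge k/(2r)\ge\Delta/(4\bar\Delta)$. By the inequality of arithmetic and geometric means,
$$\tau_n=\frac{\log d}{8\Delta}\sum_{i=0}^{n-1}\Big(1+\frac\nu{4\Delta}\Big)^i\ge\frac{n\log d}{8\Delta}\exp\Big(\frac{\nu(n-1)}{16\Delta}\Big)\ge\frac{\log d}{64\bar\Delta}\exp\Big(\frac\nu{64\bar\Delta}\Big).$$

Finally, let $1\le\ell\le\tau_n$. The space $\operatorname{range}(U)\oplus\mathcal W_0$ has dimension $p+1$, so it contains a unit vector $w$ orthogonal to $X_\ell$. Then $\|Q_0^\top w\|\le e_n\le1/2$, and hence $\|U^\top w\|\ge\sqrt3/2$. ∎

## 4 Proofs for the applications

*Proof of Corollary 1.2.* The error in a product is
$$\varphi(x)=\frac{\nabla F(hx)-\nabla F(0)}h-Ax.$$
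It vanishes at $0$. Its derivative $\nabla^2F(hx)-A$ has norm at most $Mh$ on the unit ball. So the noise is $(\nu,\lambda)$-smooth with $\lambda=Mh$ and $\nu=\sqrt p\,Mh$. The assumption on $h$ gives $500\nu\le\bar\Delta\min\{\varepsilon,1/p\}$, which implies all three conditions in (2). Theorem 2.5 now applies. ∎

To see that (1) can force a dimension-dependent step, take
$$F(x)=\tfrac12x^\top Ax+\tfrac M6(u_1^\top x)\|x\|^2.$$
Its Hessian is $M$-Lipschitz, and $u_1^\top\varphi(x)\ge Mh/6$ for every unit vector $x$. Thus $\|U^\top G_\ell\|\ge\sqrt p\,Mh/6$, and (1) requires $h\le6\Delta/(5\tau M\sqrt d)$.

*Proof of Corollary 1.3.* There are at most $N^L$ possible sequences of perturbations, and each is fixed independently of $\Omega$. The hypothesis says that $\log N\le(p+1)\bar\gamma/20$. By Theorem 2.5 and a union bound, the probability that any of these sequences causes failure is at most
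$$N^Le^{-(p+1)\bar\gamma L/10}\le e^{-(p+1)\bar\gamma L/20}\le d^{-p/4}.\qquad∎$$

## A Deferred anti-concentration inequality

**Lemma A.1.** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be Lipschitz, and let $\kappa,J,h>0$. Suppose that $\|\Phi(a)-\Phi(a')\|\ge\kappa\|a-a'\|$ for all $a,a'$, and that $Je^{-\theta}\le|\det D\Phi|\le Je^{\theta}$ almost everywhere. Let $u$ be a unit vector. Let $S$ be a Borel set such that no two points of $\Phi(S)$ differ by $su$ with $|s|\ge h$. Then a standard Gaussian vector $a$ satisfies*
$$\Pr\{a\in S\}\le e^{1+2\theta}\,h\sqrt m/\kappa.$$

*Proof.* The map $\Phi$ is injective. Its image is closed by the expansion bound, and open by invariance of domain. So $\Phi$ is a bi-Lipschitz bijection of $\mathbb R^m$.

For each integer $0\le i\le\kappa/(h\sqrt m)$ define
$$\Psi_i(a)=\Phi^{-1}(\Phi(a)+ihu).$$
There are at least $\kappa/(h\sqrt m)$ such maps. The sets $\Psi_i(S)$ are pairwise disjoint, and $\|\Psi_i(a)-a\|\le1/\sqrt m$. By the change of variables formula for injective Lipschitz maps, $\operatorname{vol}\Psi_i(T)\ge e^{-2\theta}\operatorname{vol}T$ for every Borel set $T$.

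Let $f$ and $\tilde f$ be the densities of $N(0,I)$ and $N(0,(1+1/m)I)$. If $\|a-a'\|\le1/\sqrt m$, then
$$\|a'\|^2\le(1+1/m)\|a\|^2+(1+m)\|a-a'\|^2\le(1+1/m)(\|a\|^2+1).$$
Together with $(1+1/m)^{m/2}\le e^{1/2}$, this gives $f(a)\le e\tilde f(a')$. Hence, for each $i$,
$$\int_Sf\le e\int_S\tilde f\circ\Psi_i\le e^{1+2\theta}\int_{\Psi_i(S)}\tilde f.$$
The integrals on the right sum to at most $1$, so summing over $i$ proves the lemma. ∎
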